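# Optimal Synchronizers among Networks with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, the largest spectral gap of a simple graph with a given degree sequence, for every graphic sequence with minimum degree at least three. It is the value of a semidefinite program. The reason is a rounding theorem: every weighted graph with these degrees and with weights in $[0,1]$ is spectrally dominated, up to an absolute constant, by a simple graph with exactly the same degrees. No assumption is made on the maximum degree. For the combinatorial Laplacian, the best gap has the order of the minimum degree. For the normalized Laplacian, the best gap can tend to zero, and its order is not determined by the best Cheeger constant. It can also exceed the expected gap of a random realization by a factor of order $\sqrt{\log n}$.

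## 1 Introduction

The synchronizability of a diffusively coupled network is governed by the spectral gap $\lambda_1$ of its Laplacian. Atay, Bıyıkoğlu and Jost [1] showed that a wide class of degree sequences have connected realizations with $\lambda_1$ close to zero. Thus the degrees seldom guarantee synchronization. They also pointed out that some sequences leave no freedom at all, so that the gap is dictated by the degrees.

This suggests the opposite question. To what extent can a degree sequence *prevent* synchronization? More precisely, how large can the gap be made when the degrees are prescribed and the wiring is free? We ask this for arbitrary sequences, including those whose hubs are so large that many edges are forced.

The smallest gap is now well understood for regular graphs [3, 4]. The largest gap for irregular sequences has been explored numerically [5], and rigorous lower bounds come mainly from random graphs. Random regular graphs are nearly optimal expanders [6]. Expansion is also known for random multigraphs of minimum degree three [7], and for random simple graphs under restrictions on the degrees [8]. For unrestricted sequences, Edmonds [9] determined the best edge connectivity, and recent work treats the connectivity and mixing time of random realizations [10, 11]. These results do not give the order of the best gap for a general sequence. Moreover, passing from cuts to eigenvalues by Cheeger's inequality can lose a square.

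Here we prove that, when all degrees are at least three, one may optimize over edge weights in $[0,1]$ instead of over graphs and lose only an absolute constant factor. Hence the best gap can be computed within that factor in polynomial time. We also exhibit scale-free sequences for which cuts do not determine the order of the best gap, and for which random wiring is far from optimal.

Relaxing edges to weights is a familiar device [12], and the closest earlier results concern spectral rounding and sparsification. Those of Lau and Zhou [13] and of Bansal, Svensson and Trevisan [14] produce unweighted graphs, but do not keep the degrees exactly. Those of Chu et al. [15] keep the degrees, but produce weighted graphs. We obtain a simple graph with the exact degrees, at the price of allowing any two vertices to be joined. The proof uses the edge switching of [1] and, as in [14], the theorem of Marcus, Spielman and Srivastava [16].

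## 2 Degree sequences and switchings

Let $\pi=(d_v)_{v\in V}$ be a graphic sequence of $n$ positive integers. A *realization* is a simple graph on $V$ with these degrees. A *fractional realization* assigns a weight $p_{uv}\in[0,1]$ to each pair of distinct vertices so that $\sum_u p_{uv}=d_v$ for all $v$. Graphs and edge sets are identified with their $0$–$1$ weights.

For $f:V\to\mathbf R$ and a nonempty $U\subseteq V$, put
$$
\mathcal E_p(f)=\sum_{\{u,v\}}p_{uv}(f(u)-f(v))^2,\qquad \|f\|_d^2=\sum_v d_vf(v)^2,\qquad \mathrm{Var}_U(f)=\min_{c}\sum_{v\in U}(f(v)-c)^2,
$$
and $\mathrm{Var}=\mathrm{Var}_V$. Every fractional realization satisfies $\mathcal E_p(f)\le2\|f\|_d^2$. An edge set $F$ of maximum degree $k$ satisfies $\mathcal E_F\le 2k\,\mathrm{Var}$.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. An inequality between quadratic forms is meant for all $f$ simultaneously.

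The first lemma is the odd-cycle rounding of Fulkerson, Hoffman and McAndrew [17].

**Lemma 1.** *For every fractional realization $p$ there is a convex combination $p'$ of realizations with $\mathcal E_p\le\mathcal E_{p'}+6\,\mathrm{Var}$.*

**Proof.** It suffices to treat an extreme point $p$ of the polytope of fractional realizations. Its nonintegral pairs have linearly independent incidence vectors, and no vertex meets exactly one of them. They therefore form disjoint odd cycles with all weights $1/2$. The number of cycles is even, since $\sum d_v$ is even.

Match the cycles in twos. For each two, choose a vertex $u$ on one and $v$ on the other, and replace $p_{uv}$ by $1-p_{uv}$. Round both cycles alternately to $0$ and $1$ so as to restore the degrees of $u$ and $v$. The result is a realization, and the altered pairs form a graph of maximum degree at most three. ∎

The next lemma says that an attempted switching is useful even when it fails, because the edge that obstructs it provides a short path.

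**Lemma 2.** *Let $R$ be a set of edges of a realization $H$, and let $u_ia_i,\ v_ib_i$ $(1\le i\le t)$ be $2t$ distinct edges of $R$. Suppose that no pair occurs more than $\kappa$ times in the list of all $\{v_i,a_i\}$ and $\{u_i,b_i\}$. Then there is a realization $G\supseteq H-R$ such that, for all $f$,*
$$
\sum_i (f(u_i)-f(v_i))^2\le 2\mathcal E_R(f)+2\kappa\,\mathcal E_G(f).
$$

**Proof.** Call an unused index $i$ admissible if $a_i\ne v_i$, $b_i\neq u_i$, and neither $v_ia_i$ nor $u_ib_i$ is an edge of the current graph. As long as there is an admissible index, use it to replace $u_ia_i,v_ib_i$ by $v_ia_i,u_ib_i$. This preserves degrees and simplicity, and an added edge is never deleted afterwards.

Let $G$ be the final graph. For every $i$, either $v_i$ is equal or adjacent to $a_i$ in $G$, or $u_i$ is equal or adjacent to $b_i$ in $G$. In the first case use
$$
(f(u_i)-f(v_i))^2\le2(f(u_i)-f(a_i))^2+2(f(a_i)-f(v_i))^2,
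$$
and in the second case use the same inequality through $b_i$. Summing over $i$ gives the claim. ∎

To find edges that can be spared for switching, we use the following result [16, Theorem 1.4]. If $x_1,x_2,\dots$ are finitely many independent, finitely supported random vectors with $\sum\mathbf E\,x_ix_i^T=I$ and $\mathbf E|x_i|^2\le\varepsilon$, then $\|\sum x_ix_i^T\|\le(1+\sqrt\varepsilon)^2$ with positive probability. By adding short deterministic vectors, one may replace "$=I$" by "$\preceq I$".

**Lemma 3.** *Let $H$ be a graph on $V$ and $\mathcal F$ a linear space of functions on $V$. Let $Q$ be a quadratic form on $\mathcal F$ with $(f(u)-f(v))^2\le2Q(f)$ for all $u,v$. Given disjoint sets $P_1,P_2,\dots$ of half-edges of $H$, one can reserve $\lfloor|P_i|/32\rfloor$ half-edges from each $P_i$, all lying in different edges, so that the set $R$ of these edges satisfies*
$$
\mathcal E_R\le \mathcal E_{H-R}+11Q\quad\text{on }\mathcal F .
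$$

**Proof.** An edge has only two half-edges. By Hall's theorem, we can therefore allot to each $P_i$ a set of $\lfloor|P_i|/2\rfloor$ edges meeting it, with no edge allotted twice. From these form $\lfloor|P_i|/32\rfloor$ disjoint blocks of $16$ edges.

Use $T=\mathcal E_H+32Q$ as the squared norm on $\mathcal F$ modulo its null space. For an edge $e=uv$, let $z_e$ represent the functional $f\mapsto f(u)-f(v)$. Then $|z_e|^2\le1/16$ and $\sum_{e\in H} z_ez_e^T\preceq I$.

Apply the quoted theorem with $\varepsilon=1$ to the vectors $4z_e$, where $e$ is chosen uniformly from each block. We obtain a set $R$, with one edge from each block, such that $\mathcal E_R\le T/4$. Substituting $\mathcal E_H=\mathcal E_R+\mathcal E_{H-R}$ finishes the proof. ∎

Finally, we need the existence of expanders of every order; see [18]. Missing orders are obtained by merging vertices in pairs.

**Lemma 4.** *There are absolute constants $\Delta\in\mathbf N$ and $\gamma>0$ such that every finite set $U$ carries a loopless multigraph $X$ of maximum degree at most $\Delta$ with $\mathcal E_X\ge\gamma\,\mathrm{Var}_U$.*

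## 3 Constructing networks with large spectral gap

For the coupled maps considered in [1], the relevant operator is the normalized Laplacian. Its largest eigenvalue in modulus lies between $1$ and $2$, so the decisive quantity is the gap
$$
\lambda_1(p)=\min_{f\text{ nonconstant}}\frac{\mathcal E_p(f)}{\min_c\|f-c\|_d^2}.
$$
Let $\lambda^*(\pi)$ be its maximum over realizations, and $\Lambda(\pi)$ its maximum over fractional realizations. Write $A_p$ for the weight matrix, $d$ for the vector of degrees and $D=\mathrm{diag}(d)$. Then
$$
\Lambda(\pi)=\max\Big\{t:\ D-A_p\succeq t\Big(D-\frac{dd^T}{\sum_v d_v}\Big),\ \ 0\le p_{uv}\le1,\ \ \sum_up_{uv}=d_v\Big\}, \tag{1}
$$
which is a semidefinite program.

The construction rests on a quadratic form that depends only on the degrees. Let $J=\lfloor\log_2d_{\max}\rfloor$ and
$$
U_j=\{v:d_v\ge2^j\},\qquad W(f)=\sum_{j=0}^J2^j\,\mathrm{Var}_{U_j}(f).
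$$
Since $U_0=V$, we have $\mathrm{Var}\le W$. We proceed in three steps. We first round $p$ with an error of size $W$, then reduce the error to $\mathrm{Var}$, and finally remove it.

**Theorem 1.** *For every fractional realization $p$ there is a realization $H$ with $\mathcal E_p\lesssim\mathcal E_H+W$.*

**Proof.** By Lemma 1 we may assume that $p$ is a convex combination of realizations. If $J=0$, then $\mathcal E_p\le 2W$, so let $J\ge1$.

*Reduction to dimension $J$.* Given $f$, let $M_j$ be its mean on $U_j$. Put $j(v)=\lfloor\log_2d_v\rfloor$, $\bar f(v)=M_{j(v)}$, and $y_j=M_j-M_{j-1}$ for $1\le j\le J$. Let $\Omega=\mathrm{diag}(2^j|U_j|)_{1\le j\le J}$. Since $d_v<2^{j(v)+1}$ and $|U_j|y_j^2\le\mathrm{Var}_{U_{j-1}}(f)$, we have
$$
\|f-\bar f\|_d^2\le2W(f),\qquad y^T\Omega y\le2W(f). \tag{2}
$$
For a pair $e=\{u,v\}$ with $j(u)\le j(v)$, let $b_e\in\mathbf R^J$ be the indicator vector of the interval $(j(u),j(v)]$. For any weights $w$, we have $\mathcal E_w(\bar f)=y^TB_wy$, where $B_w=\sum_e w_eb_eb_e^T$. Define
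$$
T=B_p+256\,\Omega,\qquad z_e=T^{-1/2}b_e,\qquad S_w=\sum_ew_ez_ez_e^T .
$$
Note that $S_p\preceq I$. Choose a realization $H$ minimizing the squared Frobenius distance $\Phi=\|S_H-S_p\|_F^2$. We claim that $\Phi\le1/4$.

*Edge sets of small degree.* Let $\epsilon_1,\dots,\epsilon_J$ be the standard basis. Choose an orthonormal basis $\xi_1,\dots,\xi_J$ with $\xi_i$ orthogonal to $T^{-1/2}\epsilon_j$ for all $j<i$. The coordinates of $b_e$ below $i$ do not contribute to $\langle\xi_i,z_e\rangle$, and $T^{-1}\preceq(256\,\Omega)^{-1}$. Hence
$$
\langle\xi_i,z_e\rangle^2\le\frac1{256}\sum_{j\ge i}\frac{b_e(j)}{2^j|U_j|}.
$$
Let $\Gamma$ be a set of pairs of maximum degree at most four. If $b_e(j)=1$, then $e$ meets $U_j$, and at most $4|U_j|$ pairs of $\Gamma$ do so. Therefore
$$
\tau_i(\Gamma):=\sum_{e\in\Gamma}\langle\xi_i,z_e\rangle^2\le 2^{-i}/32 .
$$
For any choice of signs, $Z_\Gamma=\sum_{e\in\Gamma}\pm z_ez_e^T$ thus satisfies
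$$
\|Z_\Gamma\|_F^2\le\Big(\sum_i\tau_i(\Gamma)\Big)^2\le2\sum_i\tau_i(\Gamma)\sum_{k\ge i}\tau_k(\Gamma)\le\frac18\sum_i2^{-i}\tau_i(\Gamma). \tag{3}
$$

*Use of minimality.* Let $H'$ be another realization. Partition $H\triangle H'$ into as many alternating closed trails $\Gamma$ as possible. Each trail visits a vertex at most twice, since two visits of the same parity would allow a further split. So each trail has maximum degree at most four.

Exchanging edges along one trail turns $H$ into a realization and changes $S_H$ by a matrix $Z_\Gamma$ as above. By the choice of $H$,
$$
0\le2\langle S_H-S_p,Z_\Gamma\rangle+\|Z_\Gamma\|_F^2 .
$$
Sum over the trails, and average over the realizations $H'$ that make up $p$. The average of $\sum_\Gamma Z_\Gamma$ is $S_p-S_H$. The average of $\sum_\Gamma\tau_i(\Gamma)$ is at most $\xi_i^T(S_H+S_p)\xi_i\le2+\sqrt\Phi$. By (3), we get $2\Phi\le(2+\sqrt\Phi)/8$, which implies the claim.

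The claim gives $B_p\preceq B_H+T/2$, that is, $B_p\preceq2B_H+256\,\Omega$. By (2), $\mathcal E_p(\bar f)\lesssim\mathcal E_H(\bar f)+W(f)$. Again by (2), both $\mathcal E_p(f-\bar f)$ and $\mathcal E_H(f-\bar f)$ are at most $4W(f)$. The theorem follows. ∎

Next we build the form $W$ into the graph.

**Theorem 2.** *For every realization $H$ there is a realization $G$ with $\mathcal E_H+W\lesssim\mathcal E_G+\mathrm{Var}$.*

**Proof.** Apply Lemma 3 to the space of all functions, with $Q=\mathrm{Var}$ and with $P_v$ the set of half-edges at $v$. Each vertex $v$ receives $\lfloor d_v/32\rfloor$ reserved edges, and these together form $R$.

Put $K=512\Delta$. For each $j\le J$ with $2^j\ge K$, take an expander on $U_j$ from Lemma 4 and repeat each of its edges $\lfloor2^j/K\rfloor$ times. Call these edges *requests*, and process them in increasing order of $j$.

For a request $uv$, choose an edge $ua$ reserved for $u$ and an edge $vb$ reserved for $v$, neither chosen before. Record the ordered pairs $(v,a)$ and $(u,b)$. We can arrange that neither pair has been recorded before. Indeed, at level $j$ every vertex has occurred in at most $\Delta2^{j+1}/K=2^j/256$ requests. So at most $2^j/128$ choices are excluded at $u$, whereas at least $2^j/64$ edges are reserved for it. The same holds at $v$.

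Lemma 2 now applies with $\kappa=2$. It gives a realization $G\supseteq H-R$ with
$$
\frac{\gamma}{2K}\sum_{2^j\ge K}2^j\,\mathrm{Var}_{U_j}\le2\mathcal E_R+4\mathcal E_G\le6\mathcal E_G+22\,\mathrm{Var}.
$$
The remaining terms of $W$ total at most $2K\,\mathrm{Var}$. Finally, $\mathcal E_H\le\mathcal E_G+\mathcal E_R\le2\mathcal E_G+11\,\mathrm{Var}$. ∎

The last step is the only one that needs a condition on the degrees. A vertex of degree three has too few edges for Lemma 3, so we first collect such vertices into trees.

**Theorem 3.** *Suppose $d_{\min}\ge3$. For every realization $H$ there is a realization $G$ with $\mathcal E_H+\mathrm{Var}\lesssim\mathcal E_G$.*

**Proof.** We may assume that $H$ is connected. Otherwise, delete from its $i$th component an edge $a_ib_i$ lying on a cycle, and add the edges $b_ia_{i+1}$ cyclically. The deleted edges form a matching, so this lowers $\mathcal E_H$ by at most $2\,\mathrm{Var}$.

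Put $t=\lceil23/\gamma\rceil$ and $K=64\Delta t$. If $n<K$, then $G=H$ will do. Let $n\ge K$, and call a vertex *low* if its degree is less than $K$.

*Clusters.* Choose a maximal family of disjoint connected sets of exactly $K$ low vertices. Each of these sets is called a nucleus, and so is each single vertex that is not low. The remaining vertices induce components with fewer than $K$ vertices, each adjacent to a nucleus. Attach each component to a nucleus by one edge.

These edges, together with spanning trees of the nuclei and of the components, form a spanning forest $F$. Call its trees *clusters*, and root each at a vertex of its nucleus.

Given $f$, let $g(v)$ be the value of $f$ at the root of the cluster of $v$. Only low vertices can have $g(v)\neq f(v)$. Their paths to the roots have length at most $2K$, and each edge of $F$ lies on at most $K^3+K$ of these paths. Hence
$$
\|f-g\|_d^2\lesssim\mathcal E_F(f). \tag{4}
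$$

*Cells.* Give a cluster with $q$ vertices $\lceil q/K\rceil$ formal *cells*. We assign to each cell $K/2$ half-edges at vertices of its cluster. These half-edges are to be distinct and outside $F$, with at most $K$ of them at any vertex. There are enough of them, for the following reasons.

If all vertices of the cluster are low, then $q\ge K$. The number of half-edges outside $F$ is at least $3q-2(q-1)>\frac K2\lceil q/K\rceil$.

Otherwise, let $b$ be the degree of the root in $F$. The low vertices supply at least $3(q-1)-(2(q-1)-b)=q-1+b$ half-edges. The root supplies a further $\max(K-b,0)$. The total is at least $q-1+K\ge K\lceil q/K\rceil$.

*Switching.* Let $\mathcal F$ be the space of functions that are constant on clusters. Such a function $g$ is also a function on the cells; let $Q(g)$ be its variance over the set of cells. Then $\mathrm{Var}(g)\le KQ(g)$ and $(g(u)-g(v))^2\le2Q(g)$.

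Lemma 3 reserves $\Delta t$ half-edges for each cell. The resulting set $R$ is disjoint from $F$, and $\mathcal E_R\le\mathcal E_{H-R}+11Q$ on $\mathcal F$.

Take an expander on the cells and repeat each of its edges $t$ times. To each copy assign one reserved half-edge from each of its two cells, using none twice. Let $u_i,v_i$ be the vertices carrying these half-edges, and let $u_ia_i,v_ib_i$ be the corresponding edges. No vertex carries more than $K$ reserved half-edges, so Lemma 2 applies with $\kappa=2K$. It gives a realization $G\supseteq H-R\supseteq F$ such that, on $\mathcal F$,
$$
23Q\le\gamma tQ\le2\mathcal E_R+4K\mathcal E_G\le(4K+2)\mathcal E_G+22Q .
$$
Thus $Q\lesssim\mathcal E_G$ on $\mathcal F$. Since $\mathcal E_H\le2\mathcal E_G+11Q$ there, we obtain $\mathcal E_H(g)+\mathrm{Var}(g)\lesssim\mathcal E_G(g)$ for all $g\in\mathcal F$.

For a general $f$, take $g$ as in (4). As $F\subseteq G$, each of $\mathcal E_H(f-g)$, $\mathrm{Var}(f-g)$ and $\mathcal E_G(f-g)$ is $\lesssim\mathcal E_G(f)$. This completes the proof. ∎

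Applying Theorems 1, 2 and 3 in succession gives the main result.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every graphic sequence with $d_{\min}\ge3$ and every fractional realization $p$ of it, there is a connected realization $G$ such that*
$$
\mathcal E_G(f)\ge c\big(\mathcal E_p(f)+W(f)\big)\qquad\text{for all }f .
$$

Connectedness follows from $W\ge\mathrm{Var}$. We can now answer the question of the introduction for both Laplacians.

**Theorem 5.** *Let $\pi$ be a graphic sequence with $d_{\min}\ge3$.*

(a) *We have $c\Lambda(\pi)\le\lambda^*(\pi)\le\Lambda(\pi)$. In particular, $\lambda^*(\pi)$ can be computed within an absolute constant factor in polynomial time.*

(b) *For the combinatorial Laplacian $D-A$, the largest gap among realizations of $\pi$ is $\asymp d_{\min}$. The largest ratio of the gap to the top eigenvalue is $\asymp d_{\min}/d_{\max}$.*

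**Proof.** For (a), apply Theorem 4 to an optimal $p$ in (1). Theorem 4 also gives $\Lambda\ge\lambda^*\ge c/d_{\max}$, so it suffices to solve (1) to inverse polynomial accuracy.

For (b), the gap is the minimum of $\mathcal E_G/\mathrm{Var}$. The lower bound follows from $W\ge\frac12d_{\min}\mathrm{Var}$. The indicator of a vertex of minimum degree gives the upper bound $nd_{\min}/(n-1)$. The top eigenvalue always lies between $d_{\max}$ and $2d_{\max}$. ∎

**Remark.** Part (b) shows that the upper bound $d_{\min}/d_{\max}$ for the eigenratio, discussed in [2], is attained up to an absolute constant for every such sequence.

**Remark.** The hypothesis $d_{\min}\geq3$ cannot be weakened to $d_{\min}\ge2$. For $\pi=(2,\dots,2)$ the only connected realization is the cycle, so $\lambda^*\asymp n^{-2}$, whereas constant weights give $\Lambda\ge1$. For arbitrary positive degrees, Theorems 1 and 2 still give a realization with $\mathcal E_p+W\lesssim\mathcal E_G+\mathrm{Var}$.

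The following example shows that neither cuts nor random sampling can replace the optimization in (1).

**Example.** Let $r\ge2$ and $q=4^{2r+2}$, and let $s$ be an integer with $0\le s\le q/8$. For $1\le j\le r$, take disjoint sets $X_j$ and $Y_j$ with
$$
|X_j|=4^j,\qquad |Y_j|=q4^{-j}.
$$
Vertices of the $X_j$ are called hubs. Vertices of $X_j\cup Y_j$ have *level* $\ell(v)=j$. We write $X_{\le j}=X_1\cup\dots\cup X_j$, and use similar notation for other unions.

Define $G_0$ by making the hubs a clique, joining $Y_j$ completely to $X_{\le j}$, and adding a matching of $s$ edges inside $Y_1$. Let $\pi$ be its degree sequence. Then $d_{\min}\ge4$ and $r\asymp\log n$. The number of vertices of degree at least $k$ is $\asymp n/k$ for $1\le k\le d_{\max}$, as in a power law with exponent $2$. Each level has degree sum $\asymp q$, and the number $\nu$ of hubs is at most $|Y_r|/12$.

Let $h^*$ be the largest Cheeger constant of a realization, with the degree-weighted normalization of [1]. Let $\mathbf G$ be a uniformly random realization. We show that
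$$
h^*\asymp\frac1r,\qquad \lambda^*\asymp\frac1{r^2}+\frac{s}{qr},\qquad \mathbf E\,\lambda_1(\mathbf G)\lesssim\frac1{r^2}+\frac{s^2}{q^2r}. \tag{5}
$$
As $s$ varies, $\lambda^*$ covers the whole range of orders allowed by Cheeger's inequality, while the order of $h^*$ stays fixed. For $s=\lfloor q/(8\sqrt r)\rfloor$, the best gap has order $(\log n)^{-3/2}$, while the expected gap is $O((\log n)^{-2})$.

*Lower bounds.* Let $m_j$ be the mean of $f$ on $Y_j$. Degrees in $X_j$ are at most $2|Y_j|$, and degrees in $Y_j$ are at most $2|X_j|$. Apply Jensen's inequality on the complete bipartite graphs $X_j\times Y_j$ and $X_j\times Y_{j+1}$. For $\alpha=1,2$, it gives
$$
\sum_vd_v|f(v)-m_{\ell(v)}|^\alpha+q\sum_{j<r}|m_{j+1}-m_j|^\alpha\lesssim\sum_{uv\in G_0}|f(u)-f(v)|^\alpha. \tag{6}
$$
Hence $\sum_vd_v|f(v)-m_1|^\alpha$ is $\lesssim r^\alpha$ times the right side of (6). This proves $h^*\gtrsim1/r$ and $\lambda^*\gtrsim1/r^2$.

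For $s>0$, let $Z$ be the set of matched vertices and put $\sigma=s/(r-1)$. Delete the matching from $G_0$. For each $j\ge2$, spread a total weight $\sigma$ uniformly over $Z\times X_j$, do the same over $Z\times Y_j$, and subtract a total weight $\sigma$ uniformly from $X_j\times Y_j$. The result is a fractional realization $p$.

If $m_Z$ is the mean of $f$ on $Z$, then $\mathcal E_p(f)\ge\sigma\sum_{j\ge2}(m_j-m_Z)^2$. Together with (6), this gives
$$
\|f-m_Z\|_d^2\lesssim\mathcal E_{G_0}(f)+\frac{qr}{s}\,\mathcal E_p(f).
$$
Theorem 4, applied to $(p+G_0)/2$, yields $\lambda^*\gtrsim s/(qr)$.

*Upper bounds.* Call an edge *$j$-stray* if it joins $Y_{\le j}$ to a vertex outside $X_{\le j}$. In $G_0$, every vertex of $X_{\le j}$ is adjacent to all other vertices outside $Y_{\le j}$. So no realization has fewer edges between $X_{\le j}$ and $Y_{\le j}$ than $G_0$ has. It follows that every realization has at most $2s$ edges that are $j$-stray.

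For $i<j$, at most $2q4^{i-j}$ edges join $X_i$ to level $j$. The cut after level $\lfloor r/2\rfloor$ therefore has $O(q)$ edges, which gives $h^*\lesssim1/r$.

Now use the test function $\ell$, for which $\min_c\|\ell-c\|_d^2\gtrsim qr^3$. The edges from hubs to higher levels contribute $O(qr)$ to $\mathcal E_G(\ell)$. An edge from $Y_i$ to a level $j>i$ is $i$-stray, and it contributes $(j-i)^2\le1+r(j-i-1)$. Let $N_k$ be the number of edges from $Y_{<k}$ to levels above $k$. Summing, we get
$$
\lambda_1(G)\lesssim\frac{qr+r\sum_{1<k<r}N_k}{qr^3}. \tag{7}
$$
Since $N_k\le2s$, this proves the upper bound for $\lambda^*$.

*The random realization.* Fix $1<k<r$ and an edge $uv$ counted by $N_k$, with $u\in Y_{<k}$. We have
$$
d_u\le|X_k|/3,\qquad d_v\le|Y_{>k}|+\nu\le5|Y_k|/12 .
$$
So at least $7q/18$ pairs $(x,y)\in X_k\times Y_k$ satisfy $x\not\sim u$ and $y\not\sim v$. Vertices of $Y_k$ have degree exactly $|X_{\le k}|$, so the bound on $k$-stray edges shows that at most $2s\le q/4$ of these pairs are non-edges.

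Hence there are at least $q/8$ switchings that replace $uv,xy$ by $ux,yv$. The new edges are $(k-1)$-stray and $k$-stray respectively, and they determine the switching. Each realization therefore arises from at most $4s^2$ such switchings. Double counting gives $\mathbf E N_k\le32s^2/q$, and (7) completes the proof of (5).

## 4 Discussion and conclusion

For degree sequences with minimum degree at least three, the best attainable synchronizability is determined by the program (1), up to an absolute constant. The requirement that the network be an unweighted simple graph costs no more than that constant. The Example shows that the degrees alone can still force the normalized gap to zero.

Theorem 4 compares entire quadratic forms. The graph $G$ therefore matches $p$, up to the same constant, in every Laplacian eigenvalue, every cut and every effective conductance at once. The theorem also bears on networks that change rapidly in time, whose synchronization is controlled by the averaged Laplacian [19]. If the degrees are held fixed and are at least three, that average is a fractional realization. So rewiring in time improves the averaged gap over the best static network by at most a constant factor.

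Several limitations remain. We have not tried to optimize $c$, and the value given by the proof is very small. The number $\lambda^*$ is approximated in polynomial time, but we have not shown that the graph $G$ can be found in polynomial time. Vertices of degree one or two create further obstructions that (1) does not detect, and determining $\lambda^*$ in their presence is left open. It would also be interesting to know whether $\sqrt{\log n}$ is the largest factor by which random wiring can fall short of the optimum when $d_{\min}\ge3$.
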